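# On the spectra of Markov chains induced by contracting random mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence rate of a Gibbs sampler can be studied by showing that its Markov operator is trace-class, or by showing that the chain is induced by a contracting random mapping. We ask whether the second property implies the first. For a positive reversible chain on $\mathbb R^q$, contraction by a factor $\gamma$ is known to give $\lambda_1\le\gamma$ for the second largest eigenvalue. We show that it constrains the entire spectrum, with no smoothing assumption on the kernel. Contraction in mean square gives $\lambda_N\le q\gamma^2+\gamma\sqrt{q/N}$ for every $N$. Contraction in $p$th mean confines the essential spectrum to $[0,\gamma^p]$. Almost sure contraction of the mapping makes the operator trace-class, with power sums no larger than those of a Gaussian autoregression. Examples show that these conclusions are sharp. We also prove that one of the contracting samplers of Davis and Hobert (2020) is never compact.

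## 1 Introduction

The value of a Markov chain Monte Carlo algorithm depends on how quickly the chain forgets its starting point. For a reversible chain, this is governed by the spectrum of the Markov operator. In their study of Gibbs samplers for simple random effects models, Davis and Hobert (2020) approach the spectrum in two ways. For the sampler of Rosenthal (1996), they show by direct integration that the operator is *trace-class*, meaning that its eigenvalues $1=\lambda_0\ge\lambda_1\ge\cdots$ are summable. This lets them estimate the power sums
$$s_l=\sum_{i\ge0}\lambda_i^l$$
by the method of Qin, Hobert and Khare (2019). For two samplers with replicates, they follow Qin and Hobert (2022), writing one step as a random mapping $f$ and showing that $f$ shrinks distances on average by a factor $\gamma<1$.

None of their chains is treated by both methods, which suggests a question. *Does a contracting random mapping make the operator trace-class? If not, what does it say about $\lambda_2,\lambda_3,\dots$?* We answer this for positive reversible chains in dimension $q$. The answer depends on the sense in which $f$ contracts.

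Our first contribution concerns contraction in mean square, which is what the calculations of Davis and Hobert (2020) actually establish. We prove that
$$\lambda_{qj}^2\le\gamma^2\,\frac{\lambda_0+\lambda_1+\cdots+\lambda_{j-1}}{j},\qquad j=1,2,\dots$$
Consequently, the number of eigenvalues above any level $\lambda>\gamma^2$ is bounded in terms of $q$, $\gamma$ and $\lambda$ alone. Our second contribution is that contraction in $p$th mean bounds the essential spectral radius by $\gamma^p$. No finite moment gives compactness, and one of the samplers of Davis and Hobert (2020) turns out not to be compact.

Our third contribution is that a mapping which is almost surely a $\gamma$-contraction does yield a trace-class operator, and
$$s_l\le(1-\gamma^l)^{-q}.$$
Equality holds for the Gaussian autoregression. It matters here that one mapping couples all starting points at once. If the coupling may depend on the pair of starting points, then the operator is still compact, but it need not be trace-class.

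Section 2 fixes notation and assumptions. Section 3 reviews earlier work and states the general results, and Section 4 applies them to random effects models. Section 5 contains closing remarks. The proofs of the numbered results are in the Appendix.

## 2 Markov Chain Background

Let $\mathsf X\subset\mathbb R^q$ be open and convex, and let $\Pi$ be a probability measure on $\mathsf X$ with a continuous, strictly positive density $\pi$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_s$ for the $L^s(\Pi)$ norm, $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\Pi)$, and $\|\cdot\|$ for an operator norm.

Throughout, $K$ is a Markov transition kernel on $\mathsf X$ that is reversible with respect to $\Pi$ and *positive*, so $\langle g,Kg\rangle\ge0$ for all $g$. The marginal chains of a two-block Gibbs sampler have both properties (Liu, Wong and Kong, 1994). If a chain is only reversible, the results apply to $K^2$. We do not assume that $K_x=K(x,\cdot)$ has a density.

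Since $K$ need not be compact, we define
$$\lambda_i=\sup_{\dim\mathcal V=i+1}\ \min_{g\in\mathcal V,\ \|g\|_2=1}\langle g,Kg\rangle,\qquad i=0,1,\dots,$$
where $\mathcal V$ ranges over subspaces of $L^2(\Pi)$. By the min-max theorem, $\lambda_i$ decreases to the essential spectral radius $\lambda_\infty$. The terms exceeding $\lambda_\infty$ are exactly the eigenvalues above $\lambda_\infty$, counted with multiplicity. The operator is compact if and only if $\lambda_\infty=0$, and trace-class if and only if $s_1<\infty$. The sequence for $K^l$ is $\{\lambda_i^l\}$.

Fix $\gamma\in(0,1)$. For $1\le p\le\infty$, consider the following form of Wasserstein contraction.

**(W$_p$)** For all $x,y\in\mathsf X$, there is a coupling $(X',Y')$ of $K_x$ and $K_y$ with
$$\big(\mathrm E|X'-Y'|^p\big)^{1/p}\le\gamma|x-y|.$$

When $p=\infty$, the left side is the essential supremum of $|X'-Y'|$. Composing couplings shows that $K^l$ then satisfies (W$_p$) with constant $\gamma^l$.

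A random mapping $f:\mathsf X\to\mathsf X$ *induces* $K$ if $f(x)\sim K_x$ for every $x$. The usual way to verify (W$_p$) is to take $(X',Y')=(f(x),f(y))$. We write $L$ for the random Lipschitz constant of $f$. If $(f_i,L_i)$ are iid copies of $(f,L)$, then $F_l=f_l\circ\cdots\circ f_1$ induces $K^l$.

## 3 Contraction and the Spectrum

### 3.1 What is known?

For reversible chains, (W$_1$) leads to $\lambda_1\le\gamma$; see Ollivier (2009) and Hairer, Stuart and Vollmer (2014). This says nothing about how the later eigenvalues decay.

The closest earlier results are those of Wu (2004) and Guibourg, Hervé and Ledoux (2011). They use contraction of $p$th moments to bound the essential spectral radius on weighted supremum-norm spaces. They also assume that the kernel is smoothing, through a strong Feller or compactness hypothesis, and they do not bound the number of eigenvalues. For diffusions with strongly log-concave stationary densities, Milman (2018) compares all eigenvalues with Gaussian ones. That argument relies on the diffusion's Dirichlet form and on a Lipschitz transport map.

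Trace-class results for Gibbs samplers are normally proved one model at a time, by integrating the transition density along its diagonal. See the survey of Roy, Khare and Hobert (2024), and Hamura (2026) for a recent example. In dynamical systems, Ruelle (1976) showed that analytic contractions give nuclear operators on spaces of holomorphic functions, with traces given by a fixed point formula like that of Atiyah and Bott (1967). This does not imply compactness on $L^2(\Pi)$, as the first example in Section 5 shows.

### 3.2 Contraction in mean square

Our first result is proved in Appendix A.

**Theorem 1.** *Assume (W$_2$). Then, for every $N\ge1$,*
$$\lambda_N^2\le\gamma^2\,\frac qN\sum_{0\le i<N/q}\lambda_i. \tag{1}$$
*Consequently, for all integers $l,N\ge1$,*
$$\sum_{i=0}^N\lambda_i^l\le\big(1+\gamma^l\sqrt{qN}\big)^2\qquad\text{and}\qquad\lambda_N^l\le q\gamma^{2l}+\gamma^l\sqrt{q/N}. \tag{2}$$

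To count eigenvalues, fix $\lambda>\gamma^2$ and choose $l$ with $\lambda^l\ge2q\gamma^{2l}$. By (2), $\lambda_N>\lambda$ forces $N<4q(\gamma/\lambda)^{2l}$. This bound does not involve $\Pi$.

### 3.3 Other moments

Letting $N\to\infty$ in (1) gives $\lambda_\infty\le\gamma^2$. A different argument, given in Appendix C, extends this to other moments.

**Theorem 2.** *If (W$_p$) holds for some $p\in(1,\infty)$, then $\lambda_\infty\le\gamma^p$. If (W$_\infty$) holds, then $K$ is compact.*

One ingredient is the following dimension-free inequality, proved in Appendix B.

**Proposition 3.** *If (W$_p$) holds for some $p\in(1,\infty)$, then, for all $g\in L^2(\Pi)$,*
$$\langle g,Kg\rangle\le\gamma^p\|g\|_2^2+(1-\gamma^p)\|g\|_{2-1/p}^2.$$

For the Gaussian autoregression $f(x)=\gamma x+\sqrt{1-\gamma^2}\,Z$, with $Z\sim\mathrm N(0,I_q)$, letting $\gamma\to1$ recovers the inequality of Beckner (1989) with its optimal constant.

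### 3.4 Almost sure contraction

The next result is proved in Appendix D.

**Theorem 4.** *Suppose that $f$ induces $K$, that $L<1$ almost surely, and that $\mathrm E(1-L)^{-q}<\infty$. Then $K$ is trace-class, and*
$$s_l\le\mathrm E\big[(1-L_1\cdots L_l)^{-q}\big],\qquad l\ge1. \tag{3}$$
*Suppose also that $\mathsf X=\mathbb R^q$ and that $f$ is almost surely continuously differentiable. If $x_l$ is the unique fixed point of $F_l$, then*
$$s_l=\mathrm E\left[\frac1{\det\big(I-DF_l(x_l)\big)}\right]. \tag{4}$$

When $L\le\gamma$, (3) gives $s_l\le(1-\gamma^l)^{-q}$. By (4), the Gaussian autoregression attains this bound for every $l$.

Formula (4) also supplies an unbiased estimator of $s_l$: draw $F_l$, find its fixed point, and evaluate a determinant. Unlike the estimator of Qin, Hobert and Khare (2019), it requires no auxiliary density and no density evaluations. When $L\le\gamma$, it takes values in $[(1+\gamma^l)^{-q},(1-\gamma^l)^{-q}]$, so its variance decays geometrically in $l$.

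### 3.5 Sharpness

The examples in the next result are constructed in Appendix E.

**Proposition 5.** *Fix $\gamma\in(0,1)$, and let $\Pi$ be uniform on $(0,1)^q$, with $q=1$ in (a)–(c) and $q=2$ in (d). There are positive reversible chains with the following properties.*

*(a) For any $p<\infty$: (W$_p$) holds and $\lambda_i=\gamma^p$ for all $i\ge1$.*

*(b) For any $N\ge1$: (W$_2$) holds and $\lambda_N\ge\frac15\big(\gamma^2+\gamma/\sqrt N\big)$.*

*(c) For any $a_1\ge a_2\ge\cdots\ge0$ with $\sum_ia_i\le\gamma/4$: the chain is induced by a mapping with $L\le\gamma$, and $\lambda_i=a_i$ for all $i\ge1$.*

*(d) (W$_\infty$) holds and $s_1=\infty$.*

Thus the bound in Theorem 2 is attained. When $q=l=1$, the eigenvalue bound in (2) is optimal within a factor of 5 for every $N$ and $\gamma$. By (c), Theorem 4 cannot give any decay stronger than summability. By (d), its hypothesis cannot be weakened to (W$_\infty$).

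## 4 Gibbs Samplers for Random Effects Models

### 4.1 A normal model with replicates

Let $y_{ij}=\theta_i+e_{ij}$ for $i=1,\dots,n$ and $j=1,\dots,r$. The variables $\theta_i\sim\mathrm N(\mu,A)$ and $e_{ij}\sim\mathrm N(0,V)$ are independent, and $V$ is known. The prior on $\mu$ is flat, and $A\sim\mathrm{IG}(a,b)$. Put $\eta_0=\sqrt n\mu$ and $\eta_i=\theta_i-\mu$, and set
$$\alpha=a+n/2,\qquad v=V/r,\qquad u=A/(A+v).$$
The sampler in Section 4.1 of Davis and Hobert (2020) draws, in turn,
$$A\sim\mathrm{IG}\Big(\alpha,\ b+\tfrac12\sum_{i=1}^n\eta_i^2\Big),\qquad\eta_0\sim\mathrm N(\sqrt n\,\bar y,\ A+v),\qquad\eta_i\overset{\text{ind}}\sim\mathrm N\big(u(\bar y_i-\eta_0/\sqrt n),\ uv\big).$$

Appendix C of that paper gives a mapping $f$ that induces the $\eta$-chain on $\mathbb R^{n+1}$, and an explicit $\gamma_{n,r}$, such that
$$\mathrm E\Big|\frac{d}{dt}f\big(x+t(y-x)\big)\Big|^2\le\gamma_{n,r}^2|y-x|^2,\qquad 0\le t\le1.$$
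By Minkowski's inequality, (W$_2$) holds whenever $\gamma_{n,r}<1$. Theorem 1 then bounds every $\lambda_N$ with no further calculation. The same is true of their sampler with a shrinkage prior. However, the operator of the $\eta$-chain is not trace-class, as we show in Appendix F.

**Proposition 6.** *For all $n\ge2$, $r\ge1$, $a,b,V>0$ and all data, the $\eta$-chain has*
$$\lambda_\infty=\frac{\Gamma(\alpha/2+1/4)^2}{\Gamma(1/2)\,\Gamma(\alpha)}>0.$$

Hence $s_l=\infty$ for every $l$. The power sum method gives no bound for this sampler, even in the regime where its convergence rate tends to zero.

### 4.2 A Poisson model

Following Gelfand and Smith (1990), let $y_i\sim\mathrm{Poisson}(t_i\theta_i)$, $\theta_i\sim\mathrm{Gamma}(a,\beta)$ and $\beta\sim\mathrm{Gamma}(c,d)$, where $t_i,a,c,d>0$. The $\log\beta$-marginal of the two-block Gibbs sampler is induced by
$$f(x)=\log J_0-\log\Big(d+\sum_{i=1}^n\frac{J_i}{t_i+e^x}\Big),$$
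with independent $J_0\sim\mathrm{Gamma}(c+na,1)$ and $J_i\sim\mathrm{Gamma}(y_i+a,1)$. Differentiation gives $0\le f'\le T/(d+T)$, where $T=\sum_iJ_i/t_i$. So Theorem 4 applies, (4) holds, and
$$s_1\le1+\frac1d\sum_{i=1}^n\frac{y_i+a}{t_i}.$$

## 5 Discussion

Reversibility and finite dimension are both needed. If $\varepsilon$ is a fair Bernoulli variable, then $f(x)=(x+\varepsilon)/2$ has $L=1/2$ and preserves the uniform distribution on $(0,1)$. The adjoint of its Markov operator is an isometry, so no power of the operator is compact. The Gaussian autoregression on an infinite-dimensional Hilbert space is reversible and has $L=\gamma$, but $\gamma$ is an eigenvalue of infinite multiplicity.

We leave one quantitative question open. For $p>2$, Theorem 2 shows that only finitely many eigenvalues exceed a given $\lambda>\gamma^p$. We have bounded their number uniformly over chains only when $\lambda>\gamma^2$, or under the hypothesis of Theorem 4. We do not know whether (W$_p$) alone gives such a bound for $\gamma^p<\lambda\le\gamma^2$.

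# Appendix

## A Proof of Theorem 1

We need a gradient estimate. It is the easy direction of the duality of Kuwada (2010).

**Lemma 7.** *Assume (W$_p$) with $1<p<\infty$, and let $p'=p/(p-1)$. If $g$ is smooth and bounded on $\mathbb R^q$, with bounded first and second derivatives, then*
$$|Kg(y)-Kg(x)|\le\gamma|y-x|\,\big[K|\nabla g|^{p'}(x)\big]^{1/p'}+C|y-x|^{\min(p,2)}, \tag{5}$$
*where $C$ depends only on the derivative bounds. If $p=2$ and $g$ is bounded and Lipschitz, then so is $Kg$, and*
$$|\nabla Kg|^2\le\gamma^2K|\nabla g|^2\quad\text{a.e.} \tag{6}$$

*Proof.* We have $|g(Y')-g(X')|\le|\nabla g(X')|\,|Y'-X'|+C|Y'-X'|^{\min(p,2)}$. Taking expectations under the coupling in (W$_p$) and applying Hölder's inequality gives (5).

Now let $p=2$, and let $g$ be bounded and Lipschitz. The same coupling shows that $Kg$ is Lipschitz. Extend $g$ to a bounded Lipschitz function on $\mathbb R^q$, and mollify it to get $g_\epsilon$. By (5),
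$$\partial_eKg_\epsilon\le\gamma\big(K|\nabla g_\epsilon|^2\big)^{1/2}\quad\text{a.e.}$$
for each unit vector $e$. As $\epsilon\to0$, $Kg_\epsilon\to Kg$ uniformly. Also, $|\nabla g_\epsilon|^2\to|\nabla g|^2$ in $L^1(\Pi)$, so $K|\nabla g_\epsilon|^2\to K|\nabla g|^2$ in $L^1(\Pi)$. The inequality therefore passes to the limit in the sense of distributions. Taking a countable dense set of directions $e$ gives (6). ∎

*Proof of Theorem 1.* The plan is to assign a size to each $N$-tuple of functions through its gradients, and to show that $K$ reduces this size. We use the change of basis introduced by Lewis (1978). Passing to outer products in order to bring in the spectrum of $K$ resembles an argument of Barak, Raghavendra and Steurer (2011). Fix $N$, and let
$$\sigma=\frac qN\sum_{0\le i<N/q}\lambda_i.$$

*Step 1: the size of an $N$-tuple.* Call $G=(g_1,\dots,g_N)^T$ *admissible* if its components are bounded, Lipschitz and linearly independent, with mean zero under $\Pi$. Let $W_G(x)$ be the $N\times N$ matrix with entries $\nabla g_j(x)\cdot\nabla g_k(x)$. It is positive semidefinite, its rank is at most $q$, and $W_{MG}=MW_GM^T$ for a constant matrix $M$. Applying (6) to $c^TG$ for all rational vectors $c$ gives
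$$W_{KG}\preceq\gamma^2KW_G\quad\text{a.e.}, \tag{7}$$
where $K$ acts entrywise.

For symmetric matrix-valued functions, write $[W,W']=\int\operatorname{tr}(WW')\,d\Pi$. Define
$$\nu(G)=\min_{|\det M|=1}[W_{MG},W_{MG}]^{1/2}.$$
Since $\mathsf X$ is connected and $\pi>0$, the matrix $\int W_G\,d\Pi$ is positive definite. The objective is therefore at least a positive multiple of $\|M\|^2$, so the minimum exists and is positive.

Call $G$ *balanced* if $M=I$ is a minimizer. In that case, differentiating along $M=e^{tB}$, with $B$ symmetric and $\operatorname{tr}B=0$, gives $\operatorname{tr}(B\int W_G^2\,d\Pi)=0$. Hence
$$\int W_G^2\,d\Pi=\frac{\nu(G)^2}{N}\,I. \tag{8}$$

*Step 2: a bound for balanced tuples.* Let $G$ be balanced and $W=W_G$. We claim that
$$[W,KW]\le\sigma\,\nu(G)^2. \tag{9}$$
Give $\mathbb R^{N\times N}$ the Frobenius norm $|\cdot|_F$, and define $T:\mathbb R^{N\times N}\to L^2(\Pi)$ by $TB=\operatorname{tr}(BW)/\nu(G)$. Then
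$$\operatorname{tr}(TT^*)=1\qquad\text{and}\qquad\operatorname{tr}(KTT^*)=[W,KW]/\nu(G)^2.$$
Because $BW$ has rank at most $q$, we have $(\operatorname{tr}BW)^2\le q|BW|_F^2$. Integrating and using (8) gives $\|T\|^2\le q/N$.

Thus $TT^*$ has finite rank, with orthonormal eigenfunctions $e_k$ and eigenvalues $t_k\in[0,q/N]$ that sum to one. Let $j=\lceil N/q\rceil$. The sum $\sum_kt_k\langle e_k,Ke_k\rangle$ is at most $q/N$ times the sum of the $j$ largest values of $\langle e_k,Ke_k\rangle$. By the definition of the $\lambda_i$, the compression of $K$ to any $j$-dimensional subspace has trace at most $\lambda_0+\cdots+\lambda_{j-1}$. This proves (9).

*Step 3: $K$ reduces size.* Suppose that $G$ and $KG$ are admissible. We claim that
$$\nu(KG)\le\gamma^2\sigma\,\nu(G). \tag{10}$$
Neither side changes if $G$ is replaced by $MG$ with $|\det M|=1$, so assume that $G$ is balanced. Orthogonal matrices preserve balance. By polar decomposition, there is a symmetric positive definite $P$ with $\det P=1$ such that $G'=P^{-1}KG$ is balanced.

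Write $W=W_G$ and $W'=W_{G'}$. Then (7) reads $PW'P\preceq\gamma^2KW$. Using $M=P^{-1/2}$ in the definition of $\nu(KG)$, and then $W'\succeq0$, we get
$$\nu(KG)^2\le\big[P^{1/2}W'P^{1/2},\,P^{1/2}W'P^{1/2}\big]=[W',PW'P]\le\gamma^2[W',KW].$$
Since $K$ is positive, Cauchy–Schwarz and (9) give
$$[W',KW]\le[W',KW']^{1/2}[W,KW]^{1/2}\le\sigma\,\nu(KG)\,\nu(G).$$
This proves (10).

*Step 4: proof of (1).* We may assume $\lambda_N>0$. Fix $\lambda\in(0,\lambda_N)$. There is an $N$-dimensional space of mean-zero functions whose nonzero members satisfy $\langle g,Kg\rangle>\lambda\|g\|_2^2$. By approximation, we may take it inside $C_c^\infty(\mathsf X)$. Let $G=(g_1,\dots,g_N)^T$ be an orthonormal basis.

By the spectral theorem and Jensen's inequality, $\langle g,K^mg\rangle\ge\lambda^m\|g\|_2^2$ on this space. So $K^mG$ is admissible for every $m$, and
$$\det\big(\langle K^mg_j,g_k\rangle\big)_{j,k}\ge\lambda^{mN}. \tag{11}$$

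Choose a convex open set, with compact closure in $\mathsf X$, that contains the supports of the $g_k$. Each $g_k$ has mean zero, so the Poincaré inequality on this set gives a constant $C$ such that
$$|\langle h,g_k\rangle|\le C\,\big\|\,|\nabla h|\,\big\|_4$$
for all bounded Lipschitz $h$.

Let $(h_1,\dots,h_N)^T=MK^mG$ be balanced, with $|\det M|=1$. Then $\int|\nabla h_j|^4\,d\Pi\le\nu(K^mG)^2$ for each $j$. The determinant in (11) equals $|\det(\langle h_j,g_k\rangle)|$, so (10) yields
$$\lambda^{mN}\le N!\,C^N\nu(K^mG)^{N/2}\le N!\,C^N\nu(G)^{N/2}(\gamma^2\sigma)^{mN/2}.$$
Letting $m\to\infty$ and then $\lambda\uparrow\lambda_N$ proves (1).

*Step 5: proof of (2).* Let $S_N=\sum_{i=0}^N\lambda_i$. By (1), $\lambda_N\le\gamma\sqrt{qS_{N-1}/N}$. Hence
$$\sqrt{S_N}\le\sqrt{S_{N-1}}+\frac{\lambda_N}{2\sqrt{S_{N-1}}}\le\sqrt{S_{N-1}}+\frac{\gamma\sqrt q}{2\sqrt N}.$$
Since $S_0=1$, summing gives $\sqrt{S_N}\le1+\gamma\sqrt{qN}$. Substituting back gives $\lambda_N\le\gamma\sqrt{q/N}+q\gamma^2$. For general $l$, apply these bounds to $K^l$. ∎

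## B Proof of Proposition 3

We show that a function violating the inequality can be flattened repeatedly without reducing the violation. The idea of bounding Lipschitz constants through an optimality condition comes from Caputo, Münch and Salez (2024), who use it for entropy on finite state spaces.

Let $s=2-1/p$ and fix $\lambda\in(\gamma^p,1)$. Define
$$Q(g)=\lambda\|g\|_2^2+(1-\lambda)\|g\|_s^2,\qquad J(g)=\langle g,Kg\rangle-Q(g).$$
It suffices to show that $J\le0$ and then let $\lambda\downarrow\gamma^p$. Suppose that $J(g)>0$ for some $g$. After taking absolute values, approximating in $L^2(\Pi)$ and rescaling, we obtain a Lipschitz function $v_0:\mathsf X\to[0,1]$ such that $g_0=v_0^p$ has $J(g_0)>0$.

Given $g_m=v_m^p$, let $g_{m+1}$ maximize $2\langle h,Kg_m\rangle-Q(h)$ over $0\le h\le1$. A maximizer exists because the objective is continuous and concave on a closed, bounded, convex subset of $L^2(\Pi)$. Positivity of $K$, applied to $g_{m+1}-g_m$, gives
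$$J(g_{m+1})\ge2\langle g_{m+1},Kg_m\rangle-Q(g_{m+1})-\langle g_m,Kg_m\rangle\ge J(g_m).$$

Put $c=(1-\lambda)\|g_{m+1}\|_s^{2-s}$. By the first-order condition, for a.e. $x$, $g_{m+1}(x)$ is the smaller of 1 and the solution $h\ge0$ of $\lambda h+ch^{s-1}=Kg_m(x)$. So we may take $g_{m+1}=v_{m+1}^p$, where
$$v_{m+1}=\min\Big\{1,\ \psi^{-1}\big((Kv_m^p)^{1/p}\big)\Big\},\qquad\psi(v)=v^{1-1/p}(\lambda v+c)^{1/p}.$$

The function $\psi$ is a geometric mean of affine functions, so it is concave. Its slope at infinity is $\lambda^{1/p}$, so $\psi^{-1}$ is $\lambda^{-1/p}$-Lipschitz. By Minkowski's inequality and (W$_p$), the Lipschitz constant of $(Kv_m^p)^{1/p}$ is at most $\gamma\operatorname{Lip}(v_m)$. Therefore
$$\operatorname{Lip}(v_{m+1})\le\gamma\lambda^{-1/p}\operatorname{Lip}(v_m).$$
Since $\gamma\lambda^{-1/p}<1$, a subsequence of the $g_m$ converges pointwise and boundedly to a constant. But $J$ vanishes on constants, while $J(g_m)\ge J(g_0)>0$. This is a contradiction. ∎

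## C Proof of Theorem 2

We split $K$ into a singular part, a part with a bounded density, and a part with a large density. The second is compact, and the third is controlled by Proposition 3. For the first, we use the following result.

**Theorem 8** (De Philippis and Rindler, 2016, Corollary 1.13). *Let $\mathsf T$ be a finite $\mathbb R^{d\times d}$-valued measure on an open subset of $\mathbb R^d$, each row of which has distributional divergence zero. Then the matrix $d\mathsf T/d|\mathsf T|$ has rank at most $d-1$ almost everywhere with respect to the Lebesgue-singular part of $|\mathsf T|$.*

By restriction to relatively compact open sets, this also applies to locally finite measures.

*Proof of Theorem 2.* Since (W$_\infty$) implies (W$_p$) for all $p$, it suffices to treat $1<p<\infty$. Write the Lebesgue decomposition of the symmetric measure $\Xi(dx,dy)=\Pi(dx)K(x,dy)$ as
$$\Xi=\varrho\,(\Pi\otimes\Pi)+\Xi^s,$$
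with $\varrho$ symmetric.

*Step 1: velocity fields.* Let $\tau(dx,dy)=dx\,K(x,dy)$. For $\phi\in C_c^\infty(\mathsf X\times\mathsf X)$, write $\phi_x=\phi(x,\cdot)$. With $e_i$ the $i$th coordinate vector,
$$\int\partial_{x_i}\phi\,d\tau=\lim_{t\to0}\frac1t\int\big[K\phi_x(x)-K\phi_x(x+te_i)\big]\,dx.$$
So (5) gives $|\int\partial_{x_i}\phi\,d\tau|\le\gamma\,\mathcal N(\nabla_y\phi)$, where, for a vector field $\Phi$,
$$\mathcal N(\Phi)=\int\Big(\int|\Phi(x,y)|^{p'}K(x,dy)\Big)^{1/p'}dx.$$
By Hahn–Banach, the functional $\nabla_y\phi\mapsto-\int\partial_{x_i}\phi\,d\tau$ extends, with the same bound, to all $\Phi$ with $\mathcal N(\Phi)<\infty$.

Let $U\subset\mathsf X$ be a bounded Borel set. If $\Phi$ vanishes off $U\times\mathsf X$, then $\mathcal N(\Phi)\le\operatorname{vol}(U)^{1/p}\|\Phi\|_{L^{p'}(\tau)}$. On such fields, the extension is therefore integration against a field $v_i$ with
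$$\int_{U\times\mathsf X}|v_i|^p\,d\tau\le\gamma^p\operatorname{vol}(U).$$
By uniqueness, these fields agree for different $U$. Thus $\int|v_i(x,y)|^pK(x,dy)\le\gamma^p$ for a.e. $x$, and the vector measure $(e_i,v_i)\tau$ has divergence zero on $\mathsf X\times\mathsf X$. The matrix $H(x,y)$ with rows $v_1,\dots,v_q$ satisfies
$$\int\|H(x,y)\|^pK(x,dy)\le(q\gamma)^p\quad\text{for a.e. }x. \tag{12}$$

*Step 2: the singular part.* By Step 1 and the symmetry of $\Xi$, all $2q$ rows of
$$\mathsf T=\begin{pmatrix}I/\pi(x)&H(x,y)/\pi(x)\\ H(y,x)/\pi(y)&I/\pi(y)\end{pmatrix}\Xi$$
have divergence zero. The measures $|\mathsf T|$ and $\Xi$ have the same null sets. By Theorem 8, $I-H(x,y)H(y,x)$ is singular $\Xi^s$-a.e., and so $\|H(x,y)\|\,\|H(y,x)\|\ge1$ there. Cauchy–Schwarz and (12) now give
$$\int|g(x)h(y)|\,d\Xi^s\le\int|g(x)|\,\|H(x,y)\|^{p/2}\,|h(y)|\,\|H(y,x)\|^{p/2}\,d\Xi\le(q\gamma)^p\|g\|_2\|h\|_2.$$
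Hence the operator $S$ defined by $\Xi^s$ has $\|S\|\le(q\gamma)^p$.

*Step 3: the absolutely continuous part.* Write $K=S+R_M+E_M$, where $R_M$ and $E_M$ have kernels $\varrho1_{\{\varrho\le M\}}$ and $\varrho1_{\{\varrho>M\}}$ with respect to $\Pi$. The operator $R_M$ is Hilbert–Schmidt.

Fix $\delta>0$ and let $D=\{x:E_M1(x)>\delta\}$. Since $\varrho$ is integrable, $\Pi(D)\to0$ as $M\to\infty$. Off $D$ we have $(E_Mg)^2\le\delta K(g^2)$, so $\|1_{D^c}E_M\|\le\sqrt\delta$. Because $E_M$ is self-adjoint and its kernel is dominated by that of $K$,
$$\|E_M\|\le\|1_DK1_D\|+2\sqrt\delta.$$
Proposition 3 and Hölder's inequality give $\|1_DK1_D\|\le\gamma^p+\Pi(D)^{1/(2p-1)}$.

Letting $M\to\infty$ and then $\delta\to0$ shows that $\lambda_\infty\le(1+q^p)\gamma^p$. Applied to $K^m$, this gives $\lambda_\infty^m\le(1+q^p)\gamma^{pm}$. Take $m$th roots and let $m\to\infty$. ∎

## D Proof of Theorem 4

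The idea is to compute the trace after following $K$ by a very small random walk Metropolis move. Baxendale (2005) used the representation of that move given below to show that such kernels are positive.

Let $\varphi_\epsilon$ be the $\mathrm N(0,\epsilon I_q)$ density. For $z\in\mathbb R^q$ and $u>0$, define an element of $L^2(\Pi)$ by
$$\psi_{z,u}(x)=\varphi_\epsilon(x-z)\,1_{\{\pi(x)>u\}}/\pi(x).$$
Let
$$I_\epsilon=\int_0^\infty\!\!\int_{\mathbb R^q}\langle\psi_{z,u},K\psi_{z,u}\rangle\,dz\,du.$$
We evaluate this in two ways. First, since $f$ induces $K$, Tonelli's theorem gives
$$I_\epsilon=\mathrm E\int_{\mathsf X}\varphi_{2\epsilon}\big(x-f(x)\big)\min\Big\{1,\frac{\pi(x)}{\pi(f(x))}\Big\}\,dx. \tag{13}$$

Second, let $\{e_k\}$ be an orthonormal basis of $L^2(\Pi)$. Put $g_k=K^{1/2}e_k$, extended by zero off $\mathsf X$. Then $\langle\psi,K\psi\rangle=\sum_k\langle\psi,g_k\rangle^2$, so
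$$I_\epsilon=\sum_k\int_0^\infty\big\|\varphi_\epsilon*(g_k1_{\{\pi>u\}})\big\|_{L^2(dx)}^2\,du.$$
By Plancherel's theorem, each integrand increases to $\int g_k^21_{\{\pi>u\}}\,dx$ as $\epsilon\downarrow0$. Monotone convergence therefore gives
$$\lim_{\epsilon\downarrow0}I_\epsilon=\sum_k\|g_k\|_2^2=\operatorname{tr}K=s_1, \tag{14}$$
whether or not this is finite.

The map $x\mapsto x-f(x)$ is injective, and its inverse is $(1-L)^{-1}$-Lipschitz. The inverse thus increases volumes by a factor of at most $(1-L)^{-q}$. So the inner integral in (13) is at most $(1-L)^{-q}$, and (14) gives $s_1\le\mathrm E(1-L)^{-q}$.

Under the additional assumptions, $x\mapsto x-f(x)$ is a $C^1$ diffeomorphism of $\mathbb R^q$ with positive Jacobian determinant. It sends $x_1$ to 0. The minimum in (13) is continuous in $x$ and equals 1 at $x_1$. After the change of variables $w=x-f(x)$, the inner integral is seen to converge to $1/\det(I-Df(x_1))$. Dominated convergence gives (4) for $l=1$.

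For general $l$, apply these results to $K^l$ and $F_l$, whose Lipschitz constant is at most $L_1\cdots L_l$. ∎

## E Proof of Proposition 5

(a) With probability $\gamma^p$, let $f$ be the identity. Otherwise, let $f$ be a uniformly distributed constant. Then (W$_p$) holds, and $Kg=\gamma^pg$ for every mean-zero $g$.

For (b) and (c), we use transition densities of the form
$$k(y\mid x)=1+2\sum_{j\ge1}a_j\cos(j\pi x)\cos(j\pi y),$$
whose eigenvalues are $1,a_1,a_2,\dots$. Suppose that $\sum_ja_j<\infty$ and that $k$ is bounded away from zero. Let $C(x,y)=\int_0^yk(t\mid x)\,dt$, and define $f$ by $C(x,f(x))=U$, with $U$ uniform. Then $f$ induces $K$, and implicit differentiation gives
$$f'(x)=\frac{2\sum_ja_j\sin(j\pi x)\sin(j\pi y)}{k(y\mid x)}\bigg|_{y=f(x)}. \tag{15}$$

(b) Take $a_j=\theta\,(1-j/(2N))_+$ with $\theta=\gamma/(2\sqrt N)$. Nonnegativity of the Fejér kernel gives $k\ge1-\theta\ge1/2$. By (15) and orthogonality of the sines,
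$$\mathrm E f'(x)^2\le4\sum_ja_j^2\le\tfrac83N\theta^2\le\gamma^2.$$
So (W$_2$) holds, and $\lambda_N=\gamma/(4\sqrt N)$. The chain in (a) with $p=2$ has $\lambda_N=\gamma^2$. The larger of these two values is at least $\frac15(\gamma^2+\gamma/\sqrt N)$.

(c) Here $k\ge1/2$, and the numerator in (15) is at most $\gamma/2$ in absolute value. Hence $L\le\gamma$.

(d) On the torus $(\mathbb R/2\mathbb Z)^2$, let
$$h(z)=\sum_{j\in\mathbb Z^2\setminus\{0\}}|j|^{-2}\cos(\pi j\cdot z).$$
This is a positive multiple of the Green function of the Laplacian. It is smooth away from 0, and near 0 it equals $-c\log|z|$ plus a smooth function, for some $c>0$. For small $\delta>0$, the function $m=1+\delta h$ is a probability density with respect to the uniform law, and $m\ge1/2$.

Let $Z\sim m$. Let $K_x$ be the law of $x+Z$ after folding the torus $(-1,1]^2$ onto the unit square by $z\mapsto(|z_1|,|z_2|)$. Since $m$ is even in each coordinate, the functions $\cos(j_1\pi x_1)\cos(j_2\pi x_2)$, $j_1,j_2\ge0$, form an orthogonal basis of eigenfunctions. The eigenvalues for $j\ne0$ are $\delta|j|^{-2}$. So $K$ is reversible and positive, and $s_1=\infty$.

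It remains to verify (W$_\infty$). In the plane, the bounded field $z_iz/|z|^2$ has distributional divergence $\partial_i\log|z|$. Multiply it by $-c$ and by a smooth cutoff equal to 1 near the origin. The divergence of the result differs from $\partial_ih$ by a smooth function of mean zero, which is itself the divergence of a smooth field. Hence there is a constant $C$ such that, for every unit vector $e$, we have $\partial_eh=\operatorname{div}w_e$ with $|w_e|\le C$.

The translates $m(\cdot-te)$ therefore solve the continuity equation with velocity $(\delta w_e/m)(\cdot-te)$, which is bounded by $2C\delta$. Mollifying $m$ and $w_e$ preserves both the equation and this bound. The flow of the mollified velocity then couples the mollified laws of $Z$ and $Z+te$ within distance $2C\delta|t|$. A weak limit of these couplings does the same for the original laws. Folding is 1-Lipschitz, so (W$_\infty$) holds once $2C\delta\le\gamma$. ∎

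## F Proof of Proposition 6

We work with the $A$-chain, which behaves like a multiplicative random walk when $A$ is large. Let $Tg(A)=\mathrm E[g(\eta)\mid A]$. The $\eta$-chain has operator $T^*T$ and the $A$-chain has operator $Q=TT^*$, so their essential spectral radii agree.

Let $\bar\eta$ be the mean of $\eta_1,\dots,\eta_n$. Given $A$, the variable $\sqrt n\,\bar\eta$ is normal with mean 0 and variance $u^2(A+v)+uv=A$. It is independent of $R_A=\frac12\sum_{i=1}^n(\eta_i-\bar\eta)^2$. Since $u<1$, each moment of $R_A$ is bounded uniformly in $A$. One step of the $A$-chain is thus
$$A'=(b+R_A+AJ_0)/J,$$
where $J_0\sim\mathrm{Gamma}(1/2,1)$, $J\sim\mathrm{Gamma}(\alpha,1)$ and $R_A$ are independent.

The squared Hilbert–Schmidt norm of $1_{(0,M]}T$ is
$$\int_0^M\!\!\int\pi(\eta\mid A)\,\pi(A\mid\eta)\,d\eta\,dA\le\int_0^M\frac{\mathrm E(b+R_A+AJ_0)^\alpha}{\Gamma(\alpha)}\,A^{-\alpha-1}e^{-b/A}\,dA<\infty.$$
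So $Q$ differs from $Q_M=1_{(M,\infty)}Q1_{(M,\infty)}$ by a compact operator. Multiplication by $1_{(M,\infty)}$ tends strongly to zero, and hence
$$\lambda_\infty=\lim_{M\to\infty}\|Q_M\|.$$

Let $s=\alpha/2-1/4$ and $h(A)=A^s$. As $A\to\infty$,
$$\frac{Qh(A)}{h(A)}\to\kappa:=\mathrm E(J_0/J)^s=\frac{\Gamma(1/2+s)\,\Gamma(\alpha-s)}{\Gamma(1/2)\,\Gamma(\alpha)},$$
which is the constant in the proposition. Schur's test with weight $h$ gives $\lambda_\infty\le\kappa$.

For the reverse inequality, note that the posterior density of $A$ is proportional to
$$A^{-a-1}e^{-b/A}(A+v)^{-(n-1)/2}\exp\Big\{-\frac{\sum_i(\bar y_i-\bar y)^2}{2(A+v)}\Big\}.$$
It is therefore asymptotic to $cA^{-2s-1}$ for some $c>0$. Let $g_M=h1_{(M,M^2)}$, so that $\|g_M\|_2^2\sim c\log M$.

Fix $t>1$. In $\langle g_M,Qg_M\rangle$, retain only the transitions with $tM<A<M^2/t$ and $1/t<A'/A<t$. Since $A'/A$ converges in distribution to $J_0/J$ as $A\to\infty$,
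$$\lambda_\infty\ge\liminf_{M\to\infty}\frac{\langle g_M,Qg_M\rangle}{\|g_M\|_2^2}\ge\mathrm E\big[(J_0/J)^s\,1_{\{1/t<J_0/J<t\}}\big].$$
Letting $t\to\infty$ gives $\lambda_\infty\ge\kappa$. ∎
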